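# When Posterior Agreement Meets Feature Noise: Exact and Assumption-Free Necessity of Generalized Label Shift Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized label shift (GLS) correction matches class-conditional feature distributions and reweights the labels. Luo and Ren bounded the resulting risk gap. They also showed that conditional matching is necessary for the posteriors to agree, assuming that the label discrepancy is at least the feature discrepancy. This paper strengthens both results. The upper bound is reduced by a factor of at least two, and the exact optimal form of the lower bound is determined. The main result removes the discrepancy assumption. If the feature is shown together with a random distractor with any small probability, then posterior disagreement is bounded above and below by multiples of the *sum* of label shift and conditional shift. The lower constant has optimal order in each parameter and is positive whenever the feature depends on the label. We also determine, up to absolute constants, the largest Hellinger disagreement that any post-processing of a given representation can produce.

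## 1 Introduction

A model trained on a source distribution $P$ is often used on a different target distribution $Q$. Domain adaptation commonly deals with such *dataset shift* by learning a representation $Z=g(X)$ on which the domains look alike. When the label proportions differ, matching the marginals of $Z$ forces a positive joint error [3]. GLS correction [1], [2] therefore matches the conditionals of $Z$ given the label $Y$, and repairs the proportions with a weight $w$.

Whether this correction is also *necessary* is more delicate. Luo and Ren [1] bound the disagreement between the two posteriors from below by the conditional shift. Their bound assumes that the label marginals are at least as far apart as the feature marginals. At the ideal weight the label marginals coincide, so the assumption then requires identical feature marginals. Moreover, the bound has no label term, so it does not show that reweighting is needed.

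This paper addresses both points. The contributions are as follows.

- The best possible lower bound under the assumption of [1] is found for every domain proportion and every amount of conditional shift. The gain over [1] is unbounded as the domains become unbalanced.
- The necessity of both conditional matching and reweighting is proved with no discrepancy assumption, for posterior agreement that survives a small amount of noise. Without the noise, such a statement is false.
- The largest disagreement over all post-processings is characterized for each individual model.
- The upper bounds of [1] and [2] are both at least halved.

Sec. 2 reviews earlier results, Sec. 3 states the new ones, and Sec. 4 concludes. All proofs are in the supplementary material that follows.

## 2 Preliminary

**Notations.** A learning model is a triplet $(g,h,w)$, where $h$ is a hypothesis on $Z=g(X)$. The weighted source $P^w$ has $p^w_Y=wp_Y$ and $P^w_{Z|Y}=P_{Z|Y}$. Risks under a loss $\ell$ are written $\varepsilon_{P^w}$ and $\varepsilon_Q$. Spaces are standard Borel, and laws of $(Z,Y)$ have densities with respect to a product of $\sigma$-finite measures. Labels may be continuous unless stated otherwise.

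Information is measured in nats, and $H$ is the binary entropy. We use the total variation $d_{\rm TV}\in[0,1]$ and the Hellinger distance, with $d_{\rm H}^2(\mu,\nu)=\frac12\int(\sqrt\mu-\sqrt\nu)^2$. The generalized Jensen–Shannon divergence is
$$d_{{\rm JS},c}(\mu,\nu)=(1-c)d_{\rm KL}(\mu\|m)+c\,d_{\rm KL}(\nu\|m),\qquad m=(1-c)\mu+c\nu,$$
and $d_{\rm JS}=d_{{\rm JS},1/2}$.

The domain variable $D$ selects $Q$ with probability $a\in(0,1)$, and $P^w$ otherwise. Let $R$ be the law of $(Z,Y,D)$, and put
$$b=\min\{a,1-a\},\qquad \kappa=2b\log_2(1/b),\qquad L=4+2\ln(1/b).$$
Mutual informations have their standard meaning under $R$. The total shift is
$$J=I(Z,Y;D)=\underbrace{I(Y;D)}_{\text{label shift}}+\underbrace{I(Z;D|Y)}_{\text{conditional shift}}=I(Z;D)+I(Y;D|Z).\tag{1}$$
Thus $J=0$ exactly for a *GLS correction model*, that is, when $P^w_{Z|Y}=Q_{Z|Y}$ and $w=w^*=q_Y/p_Y$.

### 2.1 Dataset Shift Theory

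For a feature $U$, the posterior disagreement used in [1] is
$$\Gamma(U)=\int\max\{p^w_U(u),q_U(u)\}\,d_{\rm JS}(P^w_{Y|U=u},Q_{Y|U=u})\,du.$$
Where one density vanishes, its posterior may be chosen arbitrarily. Our lower bounds hold for every such choice. Write $\lambda=d_{\rm TV}(P^w_Y,Q_Y)$ and $v(y)=d_{\rm TV}(P^w_{Z|Y=y},Q_{Z|Y=y})$.

**Theorem 1 (Luo and Ren [1, Thms. 2 and 3]).** *If $0\le\ell\le M$, then*
$$|\varepsilon_{P^w}-\varepsilon_Q|\le 2M\big[\lambda+\min\{\mathbb E_{P^w_Y}v,\mathbb E_{Q_Y}v\}\big].\tag{2}$$
*Under the assumption*
$$d_{{\rm JS},a}(P^w_Y,Q_Y)\ge d_{{\rm JS},a}(P^w_Z,Q_Z),\tag{A}$$
*one has*
$$\Gamma(Z)\ge \frac{I(Z;D|Y)}{2(1-b)}.\tag{3}$$

Assumption (A) says that $I(Y;D)\ge I(Z;D)$. By Eq. (1), it is equivalent to $I(Y;D|Z)\ge I(Z;D|Y)$, and so it already contains much of the conclusion.

Tachet des Combes et al. [2] give another upper bound. They also bound the conditional shift in terms of both risks and the feature discrepancy, which is informative when all three are small. Ren et al. [4] give upper bounds for unequal label spaces.

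### 2.2 Invariant Representation Learning

Federici et al. [5] relate the different invariance criteria through Eq. (1), and connect $I(Y;D|Z)$ with logarithmic loss. Johansson et al. [6] and Tasche [7] observed that posterior agreement can be lost when features are reduced. Tasche proved that a fixed reduction preserves agreement for *all* absolutely continuous targets exactly when it is a sufficient statistic.

This fragility is the starting point of Sec. 3.4. There the target is fixed, and we measure how much agreement is lost. The quantity involved is a supremum over channels applied to the conditioning variable. The corresponding infimum of conditional mutual information is the intrinsic information of Maurer and Wolf [8].

## 3 Theoretical Results

**Motivation.** Sec. 3.1 shows that (A) cannot simply be deleted from Thm. 1. Secs. 3.2 and 3.3 sharpen that theorem in its own setting. Sec. 3.4 proves necessity without (A), and Sec. 3.5 draws consequences for source-optimal predictors.

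**Definition 1 (Readouts).** A *readout* is a variable $U$ generated from $Z$ by a Markov kernel that does not depend on $(Y,D)$. For $\theta\in(0,1)$, the *distractor readout* $Z_\theta$ equals $Z$ with probability $1-\theta$. With probability $\theta$ it is the pair $Z,Z'$ listed in random order, where $Z'\sim R_Z$ is independent.

Generating $Z_\theta$ requires only unlabeled samples.

### 3.1 Insufficiency of Posterior Agreement

**Proposition 1.** *Let $\mathcal Y$ be finite and $P^w_Z$ be atomless. There are targets $Q$, mutually absolutely continuous with $P^w$, for which $Q_Y=P^w_Y$ and $\Gamma(Z)=0$, while $I(Z;D|Y)$ is arbitrarily close to its maximum $H(a)$.*

So for every such source, an assumption-free necessity theorem must use more than $\Gamma(Z)$.

### 3.2 Sufficiency of GLS Correction

**Theorem 2 (Sharp sufficiency).** *Let $0\le \ell\le M$, and let $e(y)$ be the source risk given $Y=y$. For every model,*
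$$|\varepsilon_{P^w}-\varepsilon_Q|\le\min\Big\{M\Big[\lambda+\int\min\{p^w_Y,q_Y\}\,v\Big],\ (\sup e-\inf e)\lambda+M\,\mathbb E_{Q_Y}v\Big\}.$$
*For $K\ge2$ classes and any prescribed $P^w_Y$, $Q_Y$ and $v$, some model with 0-1 loss attains the first bound.*

**Implications Compared with Existing Bounds.** This theorem follows from standard overlap estimates. Its first bound is at most half of Eq. (2). For the second, take 0-1 loss and let $Z$ be the predicted label. Then $v\le(K-1)\Delta_{\rm CE}$, where $\Delta_{\rm CE}$ is the largest off-diagonal difference between the two class-conditional confusion matrices. Hence the second bound is at most half of the bound $2\lambda\sup e+2(K-1)\Delta_{\rm CE}$ of [2, Thm. 3.1].

### 3.3 Necessity of GLS Correction: The Exact Bound

Let $j_c(x)=H(cx)-cH(x)$, which increases strictly from $0$ to $H(c)$ on $[0,1]$. Define $\Psi_b=j_{1/2}\circ j_b^{-1}$. Let $\rho$ be the maximal correlation under $R$, that is, the supremum of the correlation between a function of $Z$ and a function of $Y$.

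**Theorem 3 (Exact necessity).** *Every readout of every model satisfies*
$$\Gamma(U)\ge\Psi_b\big(I(Y;D|U)\big)\ge I(Y;D|U)/\kappa.\tag{4}$$
*Under (A),*
$$\Gamma(Z)\ge\Psi_b\big(I(Z;D|Y)\big)\ge\frac{I(Z;D|Y)}{2b\log_2(1/b)},\tag{5}$$
$$\Gamma(Z)\ge\frac{1-\rho}{2\kappa L}\big[I(Y;D)+I(Z;D|Y)\big].\tag{6}$$
*For every $a$ and every value of $I(Z;D|Y)$ in $[0,H(b)]$, some binary model satisfying (A) has equality in the first inequality of Eq. (5). The linear constant in Eq. (5) is also optimal.*

**Implications Compared with Existing Bounds.** For $b=1/2$, Eq. (5) coincides with Eq. (3), which is therefore optimal in that case. For every $b<1/2$ it is strictly stronger. The constant improves by a factor of about $15$ at $b=0.01$, and the factor diverges as $b\to0$.

Eq. (6) supplies the label term: if $\rho<1$, then (A) and $\Gamma(Z)=0$ force $w=w^*$. Its order in $1-\rho$ is optimal. Indeed, take $a=1/2$ and label laws of full support, and let $Z$ be $Y$ erased with probability $x$ in both domains. Then (A) holds, $\rho^2=1-x$, and $\Gamma(Z)=(1-\rho^2)J$.

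### 3.4 Necessity of GLS Correction without the Discrepancy Assumption

We measure what a feature value reveals about the label and about the domain by
$$\sigma(z)=d_{\rm H}^2(R_{Y|Z=z},R_Y),\qquad \tau(z)=d_{\rm H}^2(R_{D|Z=z},R_D).$$
The *informativeness* of $g$ is $S=\mathbb E\sigma(Z)=d_{\rm H}^2(R_{ZY},R_Z\otimes R_Y)\in[0,1]$.

**Theorem 4 (Assumption-free necessity).** *For every model and every $\theta\in(0,1)$,*
$$\frac{\theta(1-\theta)S}{13L}\,J\ \le\ I(Y;D|Z_\theta)\ \le\ J.\tag{7}$$
*Consequently,*
$$\Gamma(Z_\theta)\ \ge\ \frac{\theta(1-\theta)S}{13\kappa L}\Big[\underbrace{I(Y;D)}_{\text{label shift}}+\underbrace{I(Z;D|Y)}_{\text{conditional shift}}\Big].\tag{8}$$
*For all $a,\theta\in(0,1)$ and $S\in(0,1-1/\sqrt2]$, there is a model with $J>0$ and $I(Y;D|Z_\theta)\le48\,\theta SJ/L$.*

Thus, for any representation that is not independent of the label, *the posteriors given $Z_\theta$ agree if and only if the model is a GLS correction model*. For $\theta\le1/2$, the last assertion shows that the lower constant in Eq. (7) has optimal order jointly in $\theta$, $S$ and $b$.

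**Remark 1.** The constant does not otherwise depend on the dimension or the number of classes. Suppose that $R_Y$ is uniform on $K$ classes and some classifier has accuracy $x$ under $R$. Data processing gives $S\ge d_{\rm H}^2(\mathrm{Ber}(x),\mathrm{Ber}(1/K))$. For example, 70% accuracy on 65 classes gives $S>0.35$. The theorem also covers labels determined by $Z$, for which $I(Y;D|Z)=0$ regardless of the shift.

We next consider all readouts at once. Define the Hellinger disagreement
$$\Delta(U)=\mathbb E\,d_{\rm H}^2(R_{YD|U},R_{Y|U}\otimes R_{D|U}),$$
which satisfies $2\Delta(U)\le I(Y;D|U)\le\kappa\Gamma(U)$. Let $\sigma^\downarrow,\tau^\downarrow$ be the nonincreasing quantile functions of $\sigma(Z),\tau(Z)$, and put $\Lambda=\int_0^1\sigma^\downarrow(t)\tau^\downarrow(t)\,dt$.

**Theorem 5 (The worst readout).** *For every model,*
$$\frac{\Delta(Z)+\Lambda}{1537}\ \le\ \sup_U\Delta(U)\ \le\ 65\,\big[\Delta(Z)+\Lambda\big].$$

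The term $\Delta(Z)$ is the disagreement already present. The term $\Lambda$ is the disagreement that a readout can create by confusing label-informative features with domain-informative ones.

**Implications for Multiple Environments.** The proofs of Eq. (7) and Thm. 5 use only that each value of $D$ has probability at least $b$. Both therefore hold for any finite number of environments.

### 3.5 Optimal Hypothesis: Excess Risk of Readouts

Let $\mathcal Y$ be finite. Under logarithmic loss, the source-optimal predictor based on $U$ is $P^w_{Y|U}$. Its excess target risk over the best predictor based on $U$ is
$$\mathcal E(U)=\mathbb E_{Q_U}d_{\rm KL}(Q_{Y|U}\|P^w_{Y|U}).$$
GLS correction gives $\mathcal E(U)=0$ for every $U$. The converse holds quantitatively, and for atomless features it needs no randomization.

**Corollary 1.** *Every model satisfies $\mathcal E(Z_\theta)\ge\theta(1-\theta)SJ/(13aL)$. If $R_Z$ is atomless, then also*
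$$\sup_\phi\mathcal E(\phi(Z))\ge \frac{SJ}{52aL},$$
*where $\phi$ ranges over deterministic maps with finitely many values.*

Logistic units already suffice for the qualitative conclusion. Let $\mathrm{sig}(t)=1/(1+e^{-t})$. For $\omega=(\omega_0,\omega_1)\in\mathbb R\times\mathbb R^n$, let $U_\omega$ be the binary readout that equals $1$ with probability $\mathrm{sig}(\omega_0+\langle\omega_1,Z\rangle)$.

**Proposition 2.** *Let $Z\in\mathbb R^n$ be bounded and $S>0$. If $\Gamma(U_\omega)=0$ for all $\omega$ in a nonempty open set, then the model is a GLS correction model.*

## 4 Conclusions

We determined the exact form of the necessity bound for GLS correction and sharpened the sufficiency bound. Posterior agreement on $Z$ alone does not force GLS correction. For an informative representation, agreement that survives an occasional distractor forces both of its components. The results concern population distributions, and the absolute constants in Thms. 4 and 5 have not been optimized. Finite-sample versions are a natural next step.

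## Supplementary Material

### A. Standard Facts

**(F1)** $d_{\rm H}$ is a metric that contracts under Markov kernels. Also, $d_{\rm H}^2$ is convex in each argument, and $2d_{\rm H}^2\le d_{\rm KL}$.

**(F2)** If $d\mu/d\nu\le B$, then $d_{\rm KL}(\mu\|\nu)\le(4+2\ln B)\,d_{\rm H}^2(\mu,\nu)$ [9]. Hence $I(W;D)\le L\,\mathbb E\,d_{\rm H}^2(R_{D|W},R_D)$ for every variable $W$.

**(F3)** Let $\mu_i$ be finitely many finite atomless measures, and let $\chi_j$ be finitely many nonnegative measurable functions with sum $1$. Then some measurable partition $(A_j)$ has $\mu_i(A_j)=\int\chi_j\,d\mu_i$ for all $i,j$ [10].

**(F4)** The Hardy–Littlewood inequality: nonnegative random variables satisfy $\mathbb E[AB]\le\int_0^1A^\downarrow B^\downarrow$.

**(F5)** A weighted sum of divergences $d_{\rm KL}(\cdot\|\mu)$ is minimized when $\mu$ is the corresponding mixture. Hence
$$I(Y;D|U)=\int\min_\mu\big[(1-a)p^w_U\,d_{\rm KL}(P^w_{Y|u}\|\mu)+a\,q_U\,d_{\rm KL}(Q_{Y|u}\|\mu)\big]\,du.$$

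### B. Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Fix $x\in(0,1)$. By (F3), some set $A$ has $P^w(Z\in A,Y=y)=xP^w(Y=y)$ for all $y$. Let $dQ/dP^w$ equal $(1-x)/x$ on $\{Z\in A\}$ and $x/(1-x)$ elsewhere. Then $Q_Y=P^w_Y$. The density depends only on $Z$, so $\Gamma(Z)=0$. Finally,
$$I(Z;D|Y)\ge I(1_A(Z);D|Y)=d_{{\rm JS},a}(\mathrm{Ber}(x),\mathrm{Ber}(1-x)),$$
which tends to $H(a)$ as $x\to0$. ∎

*Theorem 2.* Integrating $\min\{p^w_{ZY},q_{ZY}\}\ge\min\{p^w_Y,q_Y\}\min\{p^w_{Z|Y},q_{Z|Y}\}$ gives
$$d_{\rm TV}(P^w_{ZY},Q_{ZY})\le\lambda+\int\min\{p^w_Y,q_Y\}\,v.$$
The risk gap is at most $M$ times the left side, which proves the first bound. For the second, use
$$|\varepsilon_Q-\mathbb E_{Q_Y}e|\le M\,\mathbb E_{Q_Y}v,\qquad |\mathbb E_{Q_Y}e-\varepsilon_{P^w}|\le(\sup e-\inf e)\lambda.$$

For equality, let $Z$ be the predicted label, and send all errors on class $y$ to one fixed wrong label. Take $e(y)=1-v(y)$ if $q_Y(y)>p^w_Y(y)$, and $e(y)=0$ otherwise. Let the target error on class $y$ be $e(y)+v(y)$. Then class $y$ contributes $(q_Y-p^w_Y)_++\min\{p^w_Y,q_Y\}v$ to $\varepsilon_Q-\varepsilon_{P^w}$. ∎

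### C. Proof of Theorem 3

By symmetry between the domains, assume $a=b$. Write $\bar x=1-x$ and $r_0=(1-b)/b\ge1$, and define
$$F(r,x)=\int_{\bar x}^1\ln(1+r/s)\,ds.$$
Differentiation shows that $j_c(x)=cF((1-c)/c,x)$. Also, $j_c(x)=d_{{\rm JS},c}(\mathrm{Ber}(0),\mathrm{Ber}(x))$.

This pair of laws is a Z-channel, whose extremal role in comparing input priors is known from [11]. Step 1 is a joint-range computation in the sense of [12]. The remaining steps handle the unequal feature densities in $\Gamma$.

**Step 1.** *If $c\le1/2$ and $d_{\rm JS}(\mu,\nu)=j_{1/2}(x)$, then $d_{{\rm JS},c}(\mu,\nu)\le j_c(x)$.*

The cases $c=1/2$ and $x\in\{0,1\}$ are immediate. Otherwise let $f_c(t)=ct\ln t-(1-c+ct)\ln(1-c+ct)$. Then
$$d_{{\rm JS},c}(\mu,\nu)=\int_{\mu>0}\mu f_c(\nu/\mu)+f_c'(\infty)\int_{\mu=0}\nu,\qquad j_c'(x)=f_c'(\infty)-f_c'(\bar x).$$
Put $\alpha=j_c'(x)/j_{1/2}'(x)$ and $\psi=f_c-\alpha f_{1/2}$, so that $\psi'(\bar x)=\psi'(\infty)$. The ratio
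$$\frac{f_c''(t)}{f_{1/2}''(t)}=\frac{2c(1-c)(1+t)}{1-c+ct}$$
is strictly increasing, and $\int_{\bar x}^\infty\psi''=0$. So $\psi''$ is negative up to some point beyond $\bar x$, and positive afterwards.

It follows that $\psi'\ge\psi'(\infty)$ on $(0,\bar x]$ and $\psi'\le\psi'(\infty)$ on $[\bar x,\infty)$. Therefore $\psi(t)\le\psi(\bar x)+\psi'(\infty)(t-\bar x)$ for all $t\ge0$. Integration gives
$$d_{{\rm JS},c}(\mu,\nu)-\alpha\, d_{\rm JS}(\mu,\nu)\le\psi(\bar x)+x\psi'(\infty)=j_c(x)-\alpha j_{1/2}(x),$$
which proves the claim.

**Step 2.** *Let $\Phi=j_b\circ j_{1/2}^{-1}$ on $[0,\ln2]$, continued linearly with slope $2b$. Then $\Phi$ is strictly increasing and concave, and $\Phi'(0)=\kappa$.*

The slope at $j_{1/2}(x)$ is
$$2b\,\frac{\ln(1+r_0(e^t-1))}{t},\qquad t=\ln(1+1/\bar x).$$
The numerator is concave in $t$ and vanishes at $0$. So the slope is nonincreasing in $x$. It equals $\kappa$ at $x=0$ and tends to $2b$ as $x\to1$.

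**Step 3.** *For real $n\ge1$ and $x\in[0,1]$, we have $bF(r_0n,x)\le\Phi(n\,j_{1/2}(x))$.*

For $r\ge1$ and $0<x<1$,
$$r\,\partial_rF(r,x)\le\frac{xr}{r+\bar x},\qquad F(1,x)\ge x\ln\Big(1+\frac2{1+\bar x}\Big)\ge\frac x{1+\bar x},\qquad\frac{\partial_xF(r,x)}{\partial_xF(1,x)}\ge\frac{r(1+\bar x)}{r+\bar x}.$$
The first inequality bounds the integrand $r/(r+s)$ by its maximum. The second uses Jensen's inequality and $\ln(1+t)\ge t/2$ on $[0,2]$. The third holds because $(1+1/t)\ln(1+t)$ is increasing.

Consequently, along a curve on which $rF(1,x)$ is constant,
$$\frac{d}{dr}F(r,x)=\partial_rF(r,x)-\frac{F(1,x)\,\partial_xF(r,x)}{r\,\partial_xF(1,x)}\le0.$$

The claim is trivial for $x=0$. Otherwise decrease $n$ and increase $x$, keeping $n\,j_{1/2}(x)$ fixed, until $n=1$ or $x=1$. The left side of the claim does not decrease and the right side is constant, so it suffices to check these two cases. At $n=1$ equality holds. At $x=1$,
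$$bF(r_0n,1)\le H(b)+b\ln n\le H(b)+2b(n-1)\ln2=\Phi(n\ln2).$$

**Step 4: Eqs. (4) and (5).** The integrand in (F5) vanishes where $q_U=0$. Elsewhere put $n=\max\{p^w_U,q_U\}/q_U$, and define $x$ by $d_{\rm JS}(P^w_{Y|u},Q_{Y|u})=j_{1/2}(x)$. Replacing $p^w_U$ by $nq_U$ cannot decrease the integrand. With $c=b/((1-b)n+b)\le1/2$, Steps 1 and 3 then bound it by
$$q_U\,\frac bc\,j_c(x)=q_U\,bF(r_0n,x)\le q_U\,\Phi(n\,j_{1/2}(x)).$$
Jensen's inequality under $Q_U$ gives $I(Y;D|U)\le\Phi(\Gamma(U))$. Since $I(Y;D|U)\le H(b)$ and $\Phi(t)\le\kappa t$, Eq. (4) follows. Eq. (5) follows because (A) gives $I(Y;D|Z)\ge I(Z;D|Y)$.

For equality, let $Z$ be a uniform bit and $Y=Z\oplus N$, with $Z$ independent of $(N,D)$. Take $N=0$ in the source and $N\sim\mathrm{Ber}(x)$ in the target. All marginals of $Y$ and $Z$ are uniform, so (A) holds. Here $I(Z;D|Y)=j_b(x)$ and $\Gamma(Z)=j_{1/2}(x)$. Letting $x\to0$ shows that $\kappa$ is optimal.

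**Step 5: Eq. (6).** We use the two-projection argument familiar from the Gibbs sampler [13]. For a centered $f\in L^2(R_{ZY})$, put $f_1=\mathbb E[f|Z]$ and $f_2=\mathbb E[f|Y]$. Then
$$\|f_1\|^2+\|f_2\|^2=\langle f,f_1+f_2\rangle\le\|f\|\sqrt{(1+\rho)(\|f_1\|^2+\|f_2\|^2)}.$$
Hence $\|f-f_1\|^2+\|f-f_2\|^2\ge(1-\rho)\|f\|^2$.

Apply this to the centered coordinates of the vector $\zeta=\sqrt{R_{D|ZY}}$. By (F1),
$$I(Y;D|Z)\ge\mathbb E\big\|\zeta-\sqrt{R_{D|Z}}\big\|^2\ge\mathbb E\|\zeta-\mathbb E[\zeta|Z]\|^2,$$
and the same holds with $Y$ and $Z$ exchanged. For an independent copy $\zeta'$, convexity and (F2) give
$$\mathbb E\|\zeta-\mathbb E\zeta\|^2=\tfrac12\mathbb E\|\zeta-\zeta'\|^2\ge\mathbb E\,d_{\rm H}^2(R_{D|ZY},R_D)\ge J/L.$$
Thus $I(Y;D|Z)+I(Z;D|Y)\ge(1-\rho)J/L$. Under (A), the left side is at most $2I(Y;D|Z)\le2\kappa\Gamma(Z)$. ∎

### D. Three Lemmas on Readouts

Let $\eta_z$ and $\pi_z$ be the densities of $R_{Y|Z=z}$ and $R_{D|Z=z}$, and define
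$$k(z,z')=d_{\rm H}^2(\eta_z,\eta_{z'})\,d_{\rm H}^2(\pi_z,\pi_{z'}).$$
Let $\tilde R=R_ZR_{Y|Z}R_{D|Z}$. Write $\tilde\Delta(U)$ for $\Delta(U)$ computed under $\tilde R$ with the same readout kernel.

**Lemma 1.** *Every readout satisfies $\big|\sqrt{\Delta(U)}-\sqrt{\tilde\Delta(U)}\big|\le\sqrt{\Delta(Z)}$.*

*Proof.* The laws of $(U,Y)$ and of $(U,D)$ are the same under $R$ and $\tilde R$. So the two square roots on the left are the distances from $R_{UYD}$ and $\tilde R_{UYD}$ to the same law $R_UR_{Y|U}R_{D|U}$. By (F1), they differ by at most
$$d_{\rm H}(R_{UYD},\tilde R_{UYD})\le d_{\rm H}(R,\tilde R)=\sqrt{\Delta(Z)}.\qquad∎$$

**Lemma 2.** *Let $Z'$ be a readout such that $(Z,Z')$ is exchangeable. Let $V$ list $Z,Z'$ in random order. Then*
$$\mathbb E\,k(Z,Z')\le12\big(\sqrt{\Delta(Z)}+\sqrt{\Delta(V)}\big)^2.$$

*Proof.* Given $V=(z,z')$, exchangeability makes each entry equally likely to be $Z$. Write
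$$\eta_z=\bar\eta(1+\alpha),\quad\eta_{z'}=\bar\eta(1-\alpha),\qquad\pi_z=\bar\pi(1+\beta),\quad\pi_{z'}=\bar\pi(1-\beta),$$
where $|\alpha|,|\beta|\le1$. Under $\tilde R$, the conditional density of $(Y,D)$ is
$$m=\tfrac12(\eta_z\pi_z+\eta_{z'}\pi_{z'})=\bar\eta\bar\pi(1+\alpha\beta),$$
and its marginals are $\bar\eta$ and $\bar\pi$. We have
$$\int\bar\eta\alpha^2=\frac12\int\frac{(\eta_z-\eta_{z'})^2}{\eta_z+\eta_{z'}}\ge d_{\rm H}^2(\eta_z,\eta_{z'}),$$
and likewise for $\beta$. Since $|\sqrt{1+t}-1|\ge|t|/(1+\sqrt2)$ on $[-1,1]$,
$$d_{\rm H}^2(m,\bar\eta\bar\pi)\ge\frac{\int\bar\eta\alpha^2\int\bar\pi\beta^2}{2(1+\sqrt2)^2}\ge\frac{k(z,z')}{12}.$$
Averaging gives $\mathbb E\,k\le12\tilde\Delta(V)$. Now apply Lemma 1. ∎

**Lemma 3.** *If $Z,Z'$ are independent with any common law, then*
$$\mathbb E\,k(Z,Z')\ge\tfrac12\,\mathbb E\,d_{\rm H}^2(\eta_Z,\eta_{Z'})\cdot\mathbb E\,d_{\rm H}^2(\pi_Z,\pi_{Z'}).$$

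*Proof.* Consider the centered Hilbert-space vectors $\xi=\sqrt{\eta_Z}-\mathbb E\sqrt{\eta_Z}$ and $\zeta=\sqrt{\pi_Z}-\mathbb E\sqrt{\pi_Z}$, with primes denoting their values at $Z'$. The two expectations on the right equal $\mathbb E\|\xi\|^2$ and $\mathbb E\|\zeta\|^2$. An expansion of the kind used for distance covariance [14] gives
$$4\,\mathbb E\,k=\mathbb E\big[\|\xi-\xi'\|^2\|\zeta-\zeta'\|^2\big]=2\,\mathbb E\big[\|\xi\|^2\|\zeta\|^2\big]+2\,\mathbb E\|\xi\|^2\,\mathbb E\|\zeta\|^2+4\big\|\mathbb E[\xi\otimes\zeta]\big\|^2.$$
Here the terms such as $\mathbb E[\|\xi\|^2\langle\zeta,\zeta'\rangle]$ vanish by independence and centering. Dropping the first and third terms proves the lemma. ∎

### E. Proof of Theorem 4

The upper bound is $I(Y;D|Z_\theta)\le I(Z_\theta,Y;D)\le I(Z,Y;D)$.

For the lower bound, let $V$ be the pair in Def. 1. Put $I_0=I(Y;D|Z)$, $I_1=I(Y;D|V)$ and $T=\mathbb E\tau(Z)$. The readout $Z_\theta$ reveals whether it is a pair, so
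$$I_\theta:=I(Y;D|Z_\theta)=(1-\theta)I_0+\theta I_1.$$
For $Z'\sim R_Z$, convexity gives
$$\mathbb E\,d_{\rm H}^2(\eta_z,\eta_{Z'})\ge\sigma(z),\qquad\mathbb E\,d_{\rm H}^2(\pi_z,\pi_{Z'})\ge\tau(z).\tag{9}$$
Use Eq. (9) with Lemma 3, then Lemma 2 with (F1), and then Cauchy–Schwarz:
$$ST\le2\,\mathbb E\,k(Z,Z')\le12\big(\sqrt{I_0}+\sqrt{I_1}\big)^2\le\frac{12\,I_\theta}{\theta(1-\theta)}.$$
Eq. (1) and (F2) give $J\le LT+I_0$. Since $S\le1$ and $I_0\le I_\theta/(1-\theta)$,
$$SJ\le\frac{(12L+\theta)I_\theta}{\theta(1-\theta)}\le\frac{13L\,I_\theta}{\theta(1-\theta)}.$$
This proves Eq. (7), and Eq. (4) then gives Eq. (8).

For optimality, let $Y\sim\mathrm{Ber}(1/2)$, $N\sim\mathrm{Ber}(x)$ and $D$ be independent, and let $Z=(Y\oplus N,D)$. Then $S=d_{\rm H}^2(\mathrm{Ber}(x),\mathrm{Ber}(1/2))$ takes every value in the stated range. Also, $I_0=0$ and $J=H(b)\ge b\ln(1/b)\ge bL/8$.

Given $V$, the variables $Y$ and $D$ are independent unless the two entries of $V$ differ in both coordinates. That event has probability $b(1-b)$. On it, their mutual information is $d_{\rm KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(1/2))$, which is at most $6S$ by (F2). Hence $I_\theta\le6\theta bS\le48\,\theta SJ/L$. ∎

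### F. Proof of Theorem 5

*Lower bound.* Let $\Delta^*=\sup_U\Delta(U)$, so that $\Delta^*\ge\Delta(Z)$. Draw $t$ uniformly from $(0,1)$. Draw $Z_1$ from $R_Z$ conditioned on $\sigma(Z)=\sigma^\downarrow(t)$, and $Z_2$ from $R_Z$ conditioned on $\tau(Z)=\tau^\downarrow(t)$. Both have law $R_Z$, and $\mathbb E[\sigma(Z_1)\tau(Z_2)]=\Lambda$.

Form the random measure
$$\nu=\tfrac14\delta_{Z_1}+\tfrac14\delta_{Z_2}+\tfrac12R_Z,$$
and draw $Z,Z'$ independently from $\nu$. This pair is exchangeable with marginals $\mathbb E\nu=R_Z$. So the conditional law of $Z'$ given $Z$ is a readout kernel, and Lemma 2 gives $\mathbb E\,k\le48\Delta^*$.

On the other hand, keeping only the cross terms between $\delta_{Z_i}$ and $R_Z$ and using Eq. (9),
$$\mathbb E_{\nu\otimes\nu}\,d_{\rm H}^2(\eta_Z,\eta_{Z'})\ge\tfrac14\sigma(Z_1),\qquad\mathbb E_{\nu\otimes\nu}\,d_{\rm H}^2(\pi_Z,\pi_{Z'})\ge\tfrac14\tau(Z_2).$$
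Lemma 3, applied given $(Z_1,Z_2)$, yields $\mathbb E\,k\ge\Lambda/32$. Thus $\Lambda\le1536\Delta^*$, and the lower bound follows.

*Upper bound.* Fix a readout $U$. Given $U=u$, draw $Z,Z'$ independently from $R_{Z|U=u}$. Write $\mathbb E_u$ for this expectation, and $\eta,\eta',\pi,\pi'$ for the densities at $Z,Z'$.

Under $\tilde R$, the conditional density of $(Y,D)$ is $m=\mathbb E_u[\eta\pi]$. The product of its marginals is $m_0=\mathbb E_u\eta\,\mathbb E_u\pi$. Pointwise,
$$m-m_0=\tfrac12\mathbb E_u[(\eta-\eta')(\pi-\pi')].$$
Let $W=\mathbb E_u[(\sqrt\eta-\sqrt{\eta'})^2(\sqrt\pi-\sqrt{\pi'})^2]$. Factor each difference as a difference of squares. Cauchy–Schwarz and $(\sqrt s+\sqrt t)^2\le2(s+t)$ then give
$$(m-m_0)^2\le\mathbb E_u[(\eta+\eta')(\pi+\pi')]\,W=2(m+m_0)W.$$
Therefore
$$d_{\rm H}^2(m,m_0)\le\frac12\int\frac{(m-m_0)^2}{m+m_0}\le\int W=4\,\mathbb E_uk(Z,Z').$$

The triangle inequality gives $k(z,z')\le4(\sigma(z)+\sigma(z'))(\tau(z)+\tau(z'))$. After averaging over $u$, both $Z$ and $Z'$ have law $R_Z$. By (F4), each of the four products has mean at most $\Lambda$. Hence $\tilde\Delta(U)\le64\Lambda$, and Lemma 1 gives
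$$\Delta(U)\le\big(\sqrt{\Delta(Z)}+8\sqrt\Lambda\big)^2\le65\,[\Delta(Z)+\Lambda].\qquad∎$$

### G. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* Taking $\mu=P^w_{Y|u}$ in (F5) gives $I(Y;D|U)\le a\,\mathcal E(U)$; compare [5, Prop. 1]. The first claim follows from Eq. (7).

For the second, let $U_n$ be successively finer finite quantizations of $Z_{1/2}$ that generate its $\sigma$-field. By martingale convergence, $R_{YD|U_n}\to R_{YD|Z_{1/2}}$ almost surely. Mutual information is bounded and continuous on finite alphabets, so $I(Y;D|U_n)\to I(Y;D|Z_{1/2})\ge SJ/(52L)$. Apply (F3) to the measures $R(Z\in\cdot,Y=y,D=d)$ and the kernel of $U_n$. This gives a map $\phi_n$ such that $(\phi_n(Z),Y,D)$ has the same law as $(U_n,Y,D)$, and the claim follows. ∎

*Proposition 2.* Let $\mathbf p,\mathbf q$ be the vectors with entries $P^w(U_\omega=1,Y=y)$ and $Q(U_\omega=1,Y=y)$. Let $p,q$ be their sums. All are real-analytic in $\omega$, because $Z$ is bounded and $\mathrm{sig}$ is holomorphic on a strip around the real line. The condition $\Gamma(U_\omega)=0$ says that
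$$q\,\mathbf p=p\,\mathbf q,\qquad(1-q)(P^w_Y-\mathbf p)=(1-p)(Q_Y-\mathbf q).$$
By analyticity, these identities hold for all $\omega$. At $\omega=0$ they give $P^w_Y=Q_Y=:\mathbf r$. Combining them then gives
$$\mathbf p-\mathbf q=(p-q)\mathbf r,\qquad(p-q)(\mathbf p-p\,\mathbf r)=0.$$
This is the classical collapsibility dichotomy for a binary conditioning variable. By analyticity again, either $\mathbf p\equiv\mathbf q$, or $\mathbf p\equiv p\,\mathbf r$ and $\mathbf q\equiv q\,\mathbf r$.

A compactly supported finite signed measure that annihilates all functions $\mathrm{sig}(\omega_0+\langle\omega_1,\cdot\rangle)$ is zero [15, Lem. 1]. In the second case, $Y$ is therefore independent of $Z$ with law $\mathbf r$ in both domains, contradicting $S>0$. In the first case, $P^w_{ZY}=Q_{ZY}$. ∎
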